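# Revision by Sets of Conditionals: From One Arrow to Many

Claude

*Autonomous unpublished manuscript*

## Abstract

Chandler and Booth revise by a Ramsey Test conditional in two steps. They first revise by the material conditional. They then move to the Kemeny-closest total preorder that accepts the input and retains the order of the worlds that do not falsify it. Their main theorem identifies the second step with one lexicographic revision.

We solve the corresponding problem, over a finitely generated language, for any consistent set of $k$ conditionals, with the order retained on any chosen set of worlds that falsify none of them. Under the Kemeny distance and a family of weighted variants, every closest preorder arises from at most $k$ lexicographic revisions of an explicit shape. When the worlds are listed explicitly, finding one is fixed-parameter tractable in $k$. It takes polynomial time if all verifying worlds belong to the retained set, and is NP-hard in general. We determine exactly which inputs have a unique Kemeny-closest preorder from every starting point. We also answer Chandler and Booth's question about the Duddy–Piggins distance: for one conditional, under their constraints, it selects a unique preorder, which can differ from theirs.

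## 1 Introduction

An agent who learns a conditional must adjust her plausibility ordering until the conditional passes the Ramsey Test. Chandler and Booth (2020) treat this adjustment as distance minimisation under constraints, and prove that it has a unique solution of a simple form. Their theorem concerns one conditional, one retainment principle and one distance. It therefore leaves us with three tasks:

- (A) describing and finding the closest orderings when several conditionals arrive together, or when less is to be retained;
- (B) determining when the closest ordering is still unique;
- (C) determining how the outcome depends on the distance.

They raise (C) themselves, in connection with the metric of Duddy and Piggins (2012). Task (A) is not settled by applying their operator repeatedly, since a later revision can undo an earlier one. A world may verify one input while falsifying another, and it can be cheaper to demote a world that no input requires us to demote.

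Section 2 recalls the theorem to be generalised. Subsection 3.1 poses the problem for consistent sets of conditionals over finitely many worlds. Subsections 3.2 and 3.3 contain our main results, which address (A): a normal form for all closest orderings, and an exact algorithm for explicitly listed worlds. Both hold for a family of pairwise distances that includes Kemeny's. Subsection 3.4 answers (B) for the Kemeny distance, with uniqueness required from every starting point. Subsection 3.5 treats the Duddy–Piggins distance. Section 4 discusses related research and Section 5 lists some remaining questions. All proofs are in the appendix.

## 2 Revision by a single conditional

Let $W$ be the set of worlds of a finitely generated propositional language, and $[\![A]\!]$ the set of models of $A$. A belief state $\Psi$ determines a *total preorder* (TPO) on $W$, with more plausible worlds placed lower. A TPO $\preccurlyeq$ *accepts* $A\Rightarrow B$ if $\min(\preccurlyeq,[\![A]\!])\subseteq[\![B]\!]$, and otherwise *rejects* it. Its *spheres* are its nonempty downward closed sets. Its *lexicographic revision* by $E\subseteq W$ puts $E$ strictly below $W\setminus E$ and keeps the order within each part. The *Kemeny distance* $d_K$ between two TPOs is the number of ordered pairs that belong to exactly one of them.

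Chandler and Booth start from the TPO $\preccurlyeq$ of $\Psi*(A\supset B)$, where $*$ is any revision operator and $\supset$ is the material conditional. They require the posterior TPO to accept $A\Rightarrow B$ (Success) and to agree with $\preccurlyeq$ on $[\![A\supset B]\!]$ (Ret1). Let $D$ be the least sphere of $\preccurlyeq$ that meets $[\![A\wedge B]\!]$.

**Theorem (Chandler and Booth 2020, Theorem 1).** *Among the TPOs satisfying Success and (Ret1), exactly one is $d_K$-closest to $\preccurlyeq$: the lexicographic revision of $\preccurlyeq$ by $D\cap[\![A\supset B]\!]$.*

They show that this TPO also keeps the order within $[\![A\wedge\neg B]\!]$ (Ret2), and never improves the standing of such a world against a model of $A\supset B$ (Ret3 and Ret4).

## 3 Revision by sets of conditionals

### 3.1 The constraints and the distances

Fix $\Delta=\{A_i\Rightarrow B_i: 1\le i\le k\}$ with $k\geq 1$, and put
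$$V_i=[\![A_i\wedge B_i]\!],\qquad F_i=[\![A_i\wedge\neg B_i]\!],\qquad H=W\setminus\bigcup_i F_i .$$
The worlds of $V_i$ *verify* the $i$th conditional and those of $F_i$ *falsify* it. Throughout, $\Delta$ is *consistent*: each $V_i$ is nonempty and some TPO accepts all of $\Delta$.

The first step is a revision by the material conditionals, taken as a conjunction or in parallel (Delgrande and Jin 2012; Chandler and Booth 2025). We call the resulting TPO $\preccurlyeq$ the *base*, and assume nothing about it. Number its classes $1,\dots,N$ from below. Let $r(x)$, the *rank* of $x$, be the number of its class, and put $S_t=\{x:r(x)\le t\}$ for $0\le t\le N$.

For the second step, fix a *retained set* $R\subseteq H$. A TPO $\preccurlyeq'$ is *admissible* if it satisfies:

- (S) $\preccurlyeq'$ accepts every member of $\Delta$.
- (Ret$_R$) For $x,y\in R$, $x\preccurlyeq' y$ iff $x\preccurlyeq y$.

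The choice $R=H$ extends (Ret1), while $R=\varnothing$ leaves Success as the only constraint. Admissible TPOs always exist, as we note in Subsection 3.4.

**Definition 1.** A *monotone distance* from the base has the form
$$d(\preccurlyeq')=\sum_{y\prec' x}\omega(x,y)+\sum_{x\prec y,\ x\sim' y}\eta(x,y),$$
where the sums range over ordered pairs $(x,y)$ and:

1. $\eta$ is positive;
2. $\omega(x,y)$ is zero if $y\prec x$, and positive otherwise;
3. $\omega(x,y)\le\omega(x',y')$ whenever $x'\preccurlyeq x$ and $y\preccurlyeq y'$.

The Kemeny distance has $\eta=1$, with $\omega(x,y)=2$ for $x\prec y$ and $\omega(x,y)=1$ for $x\sim y$. Other monotone distances charge more for reversing worlds that were further apart. A *closest* TPO is an admissible one at minimum distance. Until Subsection 3.5, the distance is monotone.

A new phenomenon appears with just two conditionals.

**Example 1.** A parcel may have been sent by air ($A$) and may arrive today ($B$). The courier assures me that it will arrive today if it went by air, and likewise if it did not. So $\Delta=\{A\Rightarrow B,\ \neg A\Rightarrow B\}$. Let $w_1,\dots,w_4$ be the models of $\neg A\wedge B$, $A\wedge\neg B$, $\neg A\wedge\neg B$ and $A\wedge B$, and let the base rank them strictly in that order. With $R=H$ there are two $d_K$-closest TPOs, both at distance 4:
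$$w_1\prec' w_3\prec' w_4\prec' w_2\qquad\text{and}\qquad w_1\prec'' w_4\prec'' w_2\prec'' w_3 .$$
Success does not require the demotion of $w_3$. The second TPO demotes it anyway, and so preserves my belief that a late parcel would have gone by air.

### 3.2 A construction of the closest TPOs

The construction schedules the conditionals in stages and gives each a verifying world.

**Definition 2.** A *plan* assigns to each index $i$ a *stage* $p_i$ and a *witness* $v_i\in V_i\cap H_{p_i}$. Here the stages used are $1,\dots,m$ for some $m\le k$, and
$$H_j=W\setminus\bigcup_{i\,:\,p_i\ge j}F_i\qquad(1\le j\le m+1).$$

Thus $H_j$ consists of the models of the material conditionals still outstanding at stage $j$, and $H=H_1\subseteq\dots\subseteq H_{m+1}=W$.

**Definition 3.** Take a plan, together with thresholds $s_1\le\dots\le s_m$ and $t_1,\dots,t_m$ in $\{0,\dots,N\}$, such that $r(v_i)\le s_{p_i}$ whenever $v_i\in R$. Put $E_0=\varnothing$ and
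$$E_j=E_{j-1}\ \cup\ \{v_i:p_i=j\}\ \cup\ (S_{s_j}\cap R)\ \cup\ \big((S_{t_j}\cap H_j)\setminus R\big).$$
The associated *cascade* is the result of revising the base lexicographically by $E_m$, then by $E_{m-1}$, and so on down to $E_1$.

Call the $i$th conditional *anchored* if $V_i\subseteq R$, and let $e$ be the number of unanchored conditionals. When $R=H$, we have $e=0$ exactly if no world verifies one input and falsifies another. This holds, for instance, when the antecedents are mutually exclusive.

**Theorem 1.** *For every base, consistent $\Delta$, retained set $R\subseteq H$ and monotone distance:*

*(a) Every cascade is admissible and every closest TPO is a cascade. Hence the closest TPOs are exactly the cascades of least distance.*

*(b) If $e=0$, one plan serves for all closest TPOs. Choose any $v_i\in\min(\preccurlyeq,V_i)$, let $s_1<\dots<s_m$ be the distinct ranks of these worlds, and define $p_i$ by $s_{p_i}=r(v_i)$. Every closest TPO is a cascade for these data and some thresholds $t_j\le s_j$.*

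For $k=1$ and $R=H$, part (b) applies and $H_1\setminus R$ is empty. No choice remains, and $E_1=D\cap[\![A_1\supset B_1]\!]$. This is Chandler and Booth's theorem. In Example 1, the two solutions correspond to $t_2=3$ and $t_2=0$.

Their Doxastic Equivalence principle and (Ret2)–(Ret4) generalise as follows.

**Proposition 1.** *Let $R=H$ and let $\preccurlyeq'$ be closest.*

*(a) $\min(\preccurlyeq',W)=\min(\preccurlyeq,H)$.*

*(b) Suppose that $e=0$ and that $y$ falsifies every input that $x$ falsifies. Then $x\preccurlyeq y$ implies $x\preccurlyeq' y$, and $x\prec y$ implies $x\prec' y$.*

The implications in (b) have the form of Delgrande and Jin's (2012) postulates (PC3) and (PC4). Here they are consequences of minimisation.

### 3.3 Finding the closest TPOs

Even a single plan can leave exponentially many choices of thresholds. These choices interact, because the cost of demoting a world depends on which others are demoted with it. The problem nevertheless splits into independent parts at a stage whose threshold $t_j$ is largest, and this allows dynamic programming. A separate exchange argument limits the number of plans to be tried.

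In all complexity statements, the base, the sets of worlds and any weights are given as explicit tables, the weights being integers.

**Theorem 2.** *For every base, consistent $\Delta$, retained set $R\subseteq H$ and monotone distance, the following can be done in time $(4k)^{2e}$ times a fixed polynomial in the input size:*

*(a) computing a closest TPO;*

*(b) deciding whether a given conditional is accepted by every closest TPO.*

Since $e\le k$, both problems are fixed-parameter tractable in $k$. If $e$ is bounded, they take polynomial time however many conditionals there are. Some restriction of this kind is needed unless P = NP.

**Proposition 2.** *Deciding whether some admissible TPO lies within a given Kemeny distance of the base is NP-complete in each of these cases:*

*(a) $R=H$;*

*(b) $R=\varnothing$, and no world verifies one input while falsifying another.*

*Under the Exponential Time Hypothesis, neither case can be decided in time $2^{o(k)}$ times a polynomial.*

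The inputs in (b) become polynomial-time solvable when $R=H$. This is a computational reason in favour of (Ret1).

### 3.4 The extent of uniqueness

Say that a set $X$ *releases* a world $y$ if $X$ meets $V_i$ whenever $y\in F_i$. Supersets of $X$ then release $y$ too. A TPO satisfies (S) exactly when each world is released by the set of worlds strictly below it. A set is *feasible* if it can be enumerated so that each member is released by its predecessors.

Let $Z_0=H$, and let $Z_{j+1}$ consist of the worlds outside $Z_{\le j}=Z_0\cup\dots\cup Z_j$ that $Z_{\le j}$ releases. These *layers* are the ranks of Pearl's (1990) System Z. They exhaust $W$: in a TPO accepting $\Delta$, any minimal world outside $Z_{\le j}$ belongs to $Z_{j+1}$. Ordering by layer, and within layers by the base, gives an admissible TPO.

**Definition 4.** The pair $(\Delta,R)$ is *layered* if:

- (L1) for $j\ge2$, every feasible set that releases a world of $Z_j$ includes $Z_{\le j-1}$;
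- (L2) every subset of $H$ releases either all of $Z_1$ or none of it;
- (L3) if $R\ne H$, no proper subset of $H$ releases a world of $Z_1$.

**Theorem 3.** *For consistent $\Delta$ and $R\subseteq H$, the following are equivalent:*

1. *For every base there is exactly one $d_K$-closest TPO.*
2. *For every base and monotone distance there is exactly one closest TPO.*
3. *$(\Delta,R)$ is layered.*

*Suppose that they hold. If $H=W$, the closest TPO is the base. Otherwise let $E$ be the least set of the form $S_t\cap H$ that releases all of $Z_1$. The closest TPO then consists of the successive blocks*
$$E,\qquad (H\setminus E)\cup Z_1,\qquad Z_2,\qquad Z_3,\ \dots,$$
*each ordered as in the base.*

When $R=H$ and the pair is not layered, the proof produces a tie for a base whose minimal world lies in $H$. Requiring the first step to succeed therefore does not restore uniqueness.

With $R=H$, any set whose members have equivalent material counterparts is layered. Condition (L3) also shows that the retained set in Chandler and Booth's theorem cannot be shrunk. For a single conditional with $F_1\ne\varnothing$ and $|H|\ge2$, omitting even one world of $H$ from $R$ destroys uniqueness for some base.

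### 3.5 The Duddy–Piggins distance

A TPO lies *between* two others if it includes their intersection and is included in their union. Join two distinct TPOs by an edge when no third lies between them. The distance of Duddy and Piggins (2012), which we write $d_G$, is the length of a shortest path in this graph.

**Theorem 4.** *Let $\Delta$ be consistent and let distance be measured by $d_G$.*

*(a) For $\Delta=\{A\Rightarrow B\}$ and $R=H$ there is a unique closest TPO. It ranks $D\cap[\![A\supset B]\!]$ first, in base order; then $D\cap[\![A\wedge\neg B]\!]$, if nonempty, as one class; then $W\setminus D$, in base order.*

*(b) If (Ret2) is added to the constraints in (a), the unique closest TPO is Chandler and Booth's.*

*(c) For any number of conditionals and any $R\subseteq H$, a closest TPO can be computed in polynomial time.*

So the change of metric preserves uniqueness for one conditional, but erases the distinctions among the demoted worlds. The two metrics give different results exactly when $D\cap[\![A\wedge\neg B]\!]$ meets more than one class of the base. Under $d_K$, (Ret2) follows from minimisation, whereas under $d_G$ it must be imposed.

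## 4 Related research

The closest work is Chandler and Booth (2020). We take from it the two-step procedure, the constraints for one conditional, and the pairwise comparison in Lemma 1 below. The sufficiency half of Theorem 3 also extends their argument. That argument relies on a coarse ordering common to all admissible TPOs, and by Theorem 3 it can work for all bases only in the layered case.

### 4.1 Hansson and Liberatore

Hansson (1992) minimises distance subject to Success alone, and keeps the conditionals accepted by all minimisers. On the reading in terms of TPOs and $d_K$ that Chandler and Booth consider, this is our case $R=\varnothing$, with the prior as base. Theorem 2(b) decides which conditionals result. For one input, Theorem 1 shows that every minimiser is a lexicographic revision by a set $\{v\}\cup(S_t\cap[\![A\supset B]\!])$, where $v\in[\![A\wedge B]\!]$.

Liberatore (2023) extends natural revision to a conditional using a non-numerical notion of minimal change. He selects among the minimal changes by a principle of naivety. His results do not identify the numerical minimisers for sets of conditionals.

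### 4.2 Kern-Isberner and Weydert

Revision by sets of conditionals is well developed for ranking functions and ranking measures (Kern-Isberner 2004; Weydert 2012). Inputs concerning exclusive cases are the subject of the kinematics principle of Kern-Isberner, Sezgin and Beierle (2023), which also applies to TPOs. These approaches rest on conditional preservation or minimal information, and do not minimise the distances studied here.

### 4.3 Distances between rankings

Brandenburg, Gleißner and Hofmeier (2011) show that finding the linear extension of a partial order nearest to a given ranking, in Kendall distance, is NP-hard. Conditionals can express a partial order, so hardness for $R=\varnothing$ is to be expected. The role of Proposition 2 is to mark the limits of Theorem 2. Ando and Yokoi (2026) study closest rankings under a different kind of constraint, given by matroids on prefixes. Our treatment of $d_G$ uses the description of TPOs by their two-class coarsenings, as in Ovchinnikov (2004).

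## 5 Concluding comments

Chandler and Booth's lexicographic revision is the one-stage case of a construction that contains all closest TPOs, for any consistent set of conditionals and any monotone distance. Uniqueness from every base is rarer: under $d_K$ it holds just for layered inputs.

Three questions remain. First, our algorithm has the factor $2^{O(k\log k)}$ in the worst case, while the conditional lower bound excludes only $2^{o(k)}$. We do not know whether $2^{O(k)}$ is attainable. Second, we proved the necessity of layering for $d_K$ only, and other weights may break some of the ties. Third, when ties occur we determine what all closest TPOs accept, but leave open how best to aggregate them into one TPO.

## Appendix

A *labelling* is an integer-valued function $q$ on a set of worlds. Its *cost* is
$$c(q)=\sum_{q(x)>q(y)}\omega(x,y).$$
If $q$ is defined on all of $W$, let $\preccurlyeq_q$ order worlds by label, and by the base when labels are equal. Then $d(\preccurlyeq_q)=c(q)$.

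Given a plan, put $\ell(x)=\min\{j:x\in H_j\}$. A labelling $q:W\to\{1,\dots,m+1\}$ *fits* the plan if:

- (i) $q(x)\ge\ell(x)$ for all $x$;
- (ii) $q(v_i)\le p_i$ for all $i$;
- (iii) $q(x)\le q(y)$ whenever $x,y\in R$ and $x\preccurlyeq y$.

It fits *exactly* if equality always holds in (ii). If $q$ fits a plan, then $\preccurlyeq_q$ is admissible. Indeed, (i) and (ii) give $q(v_i)\le p_i<q(y)$ for $y\in F_i$, and (iii) gives (Ret$_R$).

**Lemma 1.** *Suppose that $q(x)<q(y)$ always implies $x\prec' y$. Then $d(\preccurlyeq_q)\le d(\preccurlyeq')$, with equality only if the two TPOs coincide.*

**Proof.** On a pair with different labels, the two TPOs agree. On a pair with equal labels, $\preccurlyeq_q$ agrees with the base and pays nothing, while any other comparison has positive cost. ∎

**Lemma 2.** *Let $x\preccurlyeq y$ and $q(y)<q(x)$.*

*(a) Either lowering the label of $x$ to $q(y)$, or raising that of $y$ to $q(x)$, strictly reduces the cost.*

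*(b) Swapping the two labels does not increase the cost, and strictly reduces it if $x\prec y$.*

**Proof.** Put $a=q(y)$ and $b=q(x)$. For $w\in\{x,y\}$ let
$$\delta(w)=\sum_{a\le q(z)<b}\omega(w,z)-\sum_{a<q(z)\le b}\omega(z,w),$$
with both sums over $z\notin\{x,y\}$. This is the change in the cost of the pairs $\{w,z\}$ when $w$ moves from label $a$ to label $b$. Monotonicity of $\omega$ gives $\delta(x)\ge\delta(y)$.

The two moves in (a) change the cost by $-\delta(x)-\omega(x,y)$ and $\delta(y)-\omega(x,y)$. Their sum is negative, so one of them is negative.

The swap changes the cost by $\delta(y)-\delta(x)+\omega(y,x)-\omega(x,y)$. Here $\omega(y,x)\le\omega(x,y)$, strictly if $x\prec y$. ∎

**Lemma 3.** *Let $\preccurlyeq'$ be closest, and choose any $v_i\in\min(\preccurlyeq',[\![A_i]\!])$. List the classes of $\preccurlyeq'$ that contain some $v_i$ in increasing order as $L_1,\dots,L_m$. Define $p_i$ by $v_i\in L_{p_i}$, and put*
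$$q(x)=1+|\{j: L_j\text{ lies strictly below }x\text{ in }\preccurlyeq'\}|.$$
*Then the $p_i$ and $v_i$ form a plan, $q$ fits it exactly, and ${\preccurlyeq'}={\preccurlyeq_q}$. For anchored $i$, the available choices of $v_i$ are the members of $\min(\preccurlyeq,V_i)$. For anchored $i,i'$, we have $p_i\le p_{i'}$ iff $v_i\preccurlyeq v_{i'}$.*

**Proof.** Clearly $q(v_i)=p_i$. By (S), $v_i\in V_i$ and each $y\in F_i$ lies strictly above $v_i$, so $q(y)>p_i$. This gives (i), and in particular $v_i\in H_{p_i}$. Condition (iii) follows from (Ret$_R$). Thus $\preccurlyeq_q$ is admissible, and Lemma 1 with minimality gives ${\preccurlyeq'}={\preccurlyeq_q}$. The last two claims follow from (Ret$_R$) and the equality $\min(\preccurlyeq',[\![A_i]\!])=\min(\preccurlyeq',V_i)$. ∎

### Proof of Theorem 1

(a) A cascade equals $\preccurlyeq_q$, where $q(x)$ is the least $j$ with $x\in E_j$, or $m+1$ if there is none. We have $E_j\subseteq H_j$, $v_i\in E_{p_i}$ and $E_j\cap R=S_{s_j}\cap R$. So $q$ fits the plan and the cascade is admissible.

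Now let $\preccurlyeq'$ be closest, and take the plan and labelling of Lemma 3. Call a world *free* if it is neither a witness nor in $R$. Let $s_j$ be the largest rank of a world of $R$ with label at most $j$. Let $t_j$ be the largest rank of a free world with label $j$. In either case use $0$ if there is no such world. These thresholds meet the conditions of Definition 3.

We show by induction that $E_j=\{x:q(x)\le j\}$. A world with label $j$ is a witness of stage $j$, a member of $R$, or free. In each case it lies in $E_j$.

Conversely, witnesses of stage $j$ have label $j$, and members of $S_{s_j}\cap R$ have label at most $j$ by (iii). Let $x\in(S_{t_j}\cap H_j)\setminus R$, and suppose that $q(x)>j$. There is a free $y$ with $q(y)=j$ and $x\preccurlyeq y$. Lowering $x$ to $j$ preserves fit, since $x\in H_j\setminus R$. Raising $y$ to $q(x)$ preserves fit, since $y$ is free. Lemma 2(a) now contradicts minimality.

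(b) Lemma 3 lets us use the stated witnesses, and then yields the stated stages. Let $p_i=j$. Every world $x$ with $q(x)\le j$ satisfies $x\preccurlyeq' v_i$. This implies $x\preccurlyeq v_i$ if $x\in R$, by (Ret$_R$). It also does so if $q(x)=j$, since ${\preccurlyeq'}={\preccurlyeq_q}$. As $v_i\in R$, the thresholds chosen in (a) satisfy $t_j\le s_j=r(v_i)$. ∎

### Proof of Proposition 1

(a) By (S), the minimal worlds of $\preccurlyeq'$ lie in $H$. Now apply (Ret$_H$).

(b) By Theorem 1(b),
$$E_j=(S_{s_j}\cap H)\cup\bigcup_{h\le j}(S_{t_h}\cap H_h).$$
If $x\preccurlyeq y$, each term of this union that contains $y$ also contains $x$. So $q(x)\le q(y)$ in the labelling of the cascade, and both implications follow. ∎

### Proof of Theorem 2

We use two further lemmas. The first is a dynamic programme over intervals, of the kind familiar from optimal search trees (Knuth 1971).

**Lemma 4.** *Take $m\le k$, arbitrary lower bounds $\ell:W\to\{1,\dots,m+1\}$, and prescribed labels on a set $P\subseteq W$. In polynomial time we can find a cheapest $q:W\to\{1,\dots,m+1\}$ that respects the bounds, the prescriptions and (iii), or report that none exists.*

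**Proof.** We may assume that the prescriptions respect the bounds. Put $U=W\setminus(R\cup P)$.

*Rewriting the cost.* The labellings of $R$ satisfying (iii) are those given by sequences $0=s_0\le\dots\le s_{m+1}=N$, where ranks in $(s_{j-1},s_j]$ receive label $j$. Suppose that $x\notin R$ has label $j$ and that $(s_{j-1},s_j)=(\beta,\gamma)$. Then the pairs between $x$ and $R$ cost
$$\sum_{z\in R,\ r(z)\le\beta}\omega(x,z)+\sum_{z\in R,\ r(z)>\gamma}\omega(z,x),$$
whatever the rest of the sequence is. We can therefore define:

- $u_j(x,\beta,\gamma)$, the cost of all pairs between $R\cup P$ and a world $x\in U$ labelled $j$;
- $g_j(\beta,\gamma)$, the cost of all pairs between $R$ and the worlds of $P\setminus R$ labelled $j$.

We reset $g_j(\beta,\gamma)$ to $\infty$ if $\beta>\gamma$, or if a bound or prescription forbids label $j$ to some world of $R$ with rank in $(\beta,\gamma]$.

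Pairs within $R$ cost nothing, and pairs within $P\setminus R$ have constant cost. So we must minimise
$$c(q|_U)+\sum_{x\in U}u_{q(x)}(x,s_{q(x)-1},s_{q(x)})+\sum_j g_j(s_{j-1},s_j).\tag{1}$$

*Subproblems.* For $1\le a\le b\le m+1$ and $0\le t\le N$, put
$$U(a,b,t)=\{x\in U: a\le\ell(x)\le b,\ r(x)\le t\}.$$
Let $M(a,b,t;\alpha,\beta,\gamma)$ be the minimum of (1) with $U$ replaced by $U(a,b,t)$ and $j$ ranging from $a$ to $b$. The minimum is over labellings with $\ell(x)\le q(x)\le b$, and over sequences $s_{a-1},\dots,s_b$ in $\{0,\dots,N\}$ with $s_{a-1}=\alpha$, $s_{b-1}=\beta$ and $s_b=\gamma$. An empty minimum is $\infty$. The value we want is $\min_\beta M(1,m+1,N;0,\beta,N)$.

If $a=b$, the value is $\infty$ unless $\alpha=\beta$, and then there is just one candidate to evaluate. For $a<b$, we claim that $M(a,b,t;\alpha,\beta,\gamma)$ is the minimum of
$$\begin{aligned}
&M(a,h,t';\alpha,\beta',\gamma')+M(h+1,b,t';\gamma',\beta,\gamma)\\
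&\quad+\sum_{\substack{x\in U(h+1,b,t')\\ y\in U(a,h,t')}}\omega(x,y)\ +\sum_{\substack{x\in U(a,b,t)\\ r(x)>t'}}u_b(x,\beta,\gamma)
\end{aligned}\tag{2}$$
over $a\le h<b$, $0\le t'\le t$ and $0\le\beta',\gamma'\le N$.

*Every finite value of (2) is attained.* Combine optimal solutions of the two subproblems. Their sequences agree at $s_h=\gamma'$. Give label $b$ to the remaining worlds of $U(a,b,t)$, which are those of rank above $t'$. Labels in the first subproblem are smaller than labels in the second, so the first sum is exactly the cost of the pairs between them. The remaining worlds have the largest label and lie strictly above both groups in the base. They add no cost within $U(a,b,t)$, and contribute just the second sum.

*Every finite optimum splits in this way.* Take an optimal labelling $q$ and sequence $s$. If all labels equal $b$, take $t'=0$ and $h=a$. Otherwise choose $y$ of largest rank among the worlds with label below $b$, and put $h=q(y)$ and $t'=r(y)$. Worlds of rank above $t'$ have label $b$. Worlds of $U(h+1,b,t')$ have labels above $h$, by their lower bounds.

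Suppose that some $x\in U(a,h,t')$ has $q(x)>h$. Then $x\preccurlyeq y$, and both moves of Lemma 2(a) are allowed in the subproblem. For fixed $s$, its objective differs by a constant from the cost of a labelling of $U(a,b,t)\cup R\cup P$. To obtain that labelling, label $R$ according to $s$, using $a-1$ for ranks at most $s_{a-1}$ and $b+1$ for ranks above $s_b$. So Lemma 2(a) contradicts optimality.

Hence $q$ and $s$ restrict to candidates for the two subproblems, with $\beta'=s_{h-1}$ and $\gamma'=s_h$. Their total cost is at least the corresponding value of (2). This proves the claim.

There are polynomially many subproblems and choices in (2), and both recursive calls concern shorter intervals of labels. Recording the minimising choices recovers a cheapest labelling. ∎

Next we limit the plans. Let $C\Rightarrow C'$ be the conditional queried in part (b); for part (a), any conditional will do. The *colour* of a world records whether it lies in $R$, and whether it verifies the query, falsifies it, or does neither. There are at most six colours. Number the worlds by an injection $\nu$ such that $x\prec y$ implies $\nu(x)<\nu(y)$. Below, "first" refers to this numbering.

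Call a plan *standard* if:

- each anchored $i$ has the first world of $V_i$ as witness, and for anchored $i,i'$ we have $p_i\le p_{i'}$ iff $v_i\preccurlyeq v_{i'}$;
- the unanchored indices can be partitioned into blocks $J$, each with a common stage $j$ and a common witness, which is the first world of its colour in $H_j\cap\bigcup_{i\in J}V_i$ that lies in $V_i$ for every $i\in J$.

The stages form an ordered partition of the indices, whose restriction to the anchored ones is fixed. Each unanchored index can be inserted in at most $2k$ ways. There are at most $e^e$ partitions into blocks and $6^e$ choices of their colours, and these data determine the witnesses. So we can list all standard plans by examining at most $(2k)^ee^e6^e\le(4k)^{2e}$ cases, reading $0^0$ as $1$.

**Lemma 5.** *Let $\mathcal C$ be the set of all closest TPOs, or the set of those that reject the query. If $\mathcal C$ is nonempty, it contains some $\preccurlyeq_q$ such that $q$ exactly fits a standard plan.*

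**Proof.** Choose ${\preccurlyeq'}\in\mathcal C$ maximising $\sum_x\nu(x)r'(x)$, where $r'$ is its rank function. Apply Lemma 3, using the first world of $V_i$ for anchored $i$. Group the unanchored indices into blocks according to their witnesses.

Consider a block $J$ with witness $v$ and stage $j$. Let $v^*$ be the first world of the colour of $v$ in $H_j\cap\bigcap_{i\in J}V_i$. This set contains $v$, so $v^*\preccurlyeq v$. Since $v$ is $\preccurlyeq'$-minimal in $[\![A_i]\!]$ for $i\in J$, we have $q(v^*)\ge j$.

Suppose that $q(v^*)>j$. By (iii) and equality of colours, neither world lies in $R$. In particular, $v$ is a witness only for $J$. Swap the labels of $v$ and $v^*$, and make $v^*$ the witness for $J$. The new labelling $q'$ fits the new plan: $v^*\in H_j$, and no remaining witness has had its label raised.

By Lemma 2(b) and minimality, $v^*\sim v$ and $\preccurlyeq_{q'}$ is closest. As $v^*\sim v$, this TPO is just $\preccurlyeq'$ with the two worlds interchanged. They have the same colour, so it belongs to $\mathcal C$. But the maximised sum has grown by
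$$(\nu(v)-\nu(v^*))(r'(v^*)-r'(v))>0,$$
a contradiction.

So $q(v^*)=j$ for every block. Replacing each block's witness by its $v^*$ gives a standard plan that $q$ fits exactly. ∎

To prove Theorem 2(a), apply Lemma 4 to each standard plan, with its bounds $\ell$ and the prescriptions $q(v_i)=p_i$. Skip the plan if these conflict. Every output is admissible, and by Lemma 5 a cheapest output is closest. Let its cost be $d^*$.

For (b), observe that $\preccurlyeq_q$ rejects the query iff some $w\in[\![C\wedge\neg C']\!]$ satisfies $w\preccurlyeq_q x$ for every $x\in[\![C\wedge C']\!]$. For each standard plan, each candidate $w$ and each label $j$, add the prescription $q(w)=j$. For $x\in[\![C\wedge C']\!]$, add the lower bound $j+1$ if $x\prec w$, and $j$ otherwise. Skip cases with conflicting prescriptions or a bound above $m+1$, and apply Lemma 4 to the rest. By Lemma 5, some run has cost $d^*$ iff some closest TPO rejects the query. ∎

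### Proof of Proposition 2

Membership in NP is clear. We reduce from Vertex Cover. Take a graph with at least one edge, vertex set $Q$ of size $\mu$, and minimum cover size $\tau$. Let $W$ be the disjoint union of $X$, $Y$ and $Q$, where $|Y|=\mu^2$ and $X$ is a smallest nonempty padding that makes $|W|$ a power of two. Every subset of $W$ is then definable in a suitable language. The base has the three classes $X\prec Y\prec Q$.

For each edge $\{u,w\}$, take a conditional verified exactly by $u,w$ and falsified exactly by $Y$. In case (a), add one verified exactly by $X$ and falsified exactly by $Q$, so that $H=X$.

In an admissible TPO, the vertices strictly below any given $y\in Y$ form a cover. Its distance is therefore at least $2\mu^2\tau$. Conversely, for a cover $K$, the TPO with successive classes $X,K,Y,Q\setminus K$ is admissible. Its distance is
$$2\mu^2|K|+|K|(\mu-|K|)<2\mu^2(|K|+1).$$
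So $\tau\le\kappa$ iff the minimum distance is below $2\mu^2(\kappa+1)$.

Here $k$ is at most one more than the number of edges. Under the Exponential Time Hypothesis, Vertex Cover has no algorithm subexponential in the number of edges (Impagliazzo, Paturi and Zane 2001). This gives the last claim. ∎

### Proof of Theorem 3

Clearly 2 implies 1.

**From 3 to 2.** If $H=W$, the base is admissible and is the only TPO at distance zero. Otherwise let $q$ number the blocks in the statement. Each world is released by the union of the earlier blocks, and the order on $H$ is kept. So $\preccurlyeq_q$ is admissible. By Lemma 1, it suffices to show that every admissible $\preccurlyeq'$ ranks the blocks strictly in this order.

The worlds strictly below any $y$ in $\preccurlyeq'$ form a feasible set that releases $y$. By (L1), each $Z_j$ with $j\ge2$ therefore lies strictly above all earlier layers.

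Now let $y$ be $\preccurlyeq'$-minimal outside $H$, and let $X\subseteq H$ be the set strictly below it. Since $X$ releases $y$, we have $y\in Z_1$, and by (L2) $X$ releases all of $Z_1$. If $R\ne H$, then (L3) gives $X=H=E$. If $R=H$, then $X$ has the form $S_t\cap H$, so $X\supseteq E$; moreover $E$ lies strictly below $H\setminus E$ by (Ret$_H$). In both cases $E$ lies strictly below its complement, as required.

**From 1 to 3.** Call $(X,v,w,y)$ *critical* if:

- $X$ is feasible and $v,w,y$ are distinct worlds outside it;
- $X$ releases $v$ and $w$ but not $y$, while $X\cup\{v\}$ releases $y$;
- $v$ and $w$ are not both in $R$.

We first show that a critical tuple produces a tie. Note that $y\notin H$, since every set releases the worlds of $H$. All TPOs constructed below begin with a feasible enumeration of $X$, continue with $v,w,y$ in some arrangement, and end with a fixed enumeration of the other worlds in order of layer. We display only the middle part.

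*Case 1: $X\cup\{w\}$ does not release $y$.* Take the base $y\prec w\prec v$. The strict arrangements $w,v,y$ and $v,y,w$ are admissible and have distance 4. Any admissible $\preccurlyeq'$ has $u\prec' y$ for some $u\notin X\cup\{w\}$, and in the base $y\prec w\prec u$. The pair $\{y,u\}$ is thus reversed. If $w\preccurlyeq' u$, then $\{y,w\}$ is reversed too; otherwise $\{w,u\}$ is. So 4 is the minimum.

*Case 2: $X\cup\{w\}$ releases $y$.* Take the base $y\prec v\sim w$. The strict arrangements $v,y,w$ and $w,y,v$ are admissible and have distance 3. Any admissible $\preccurlyeq'$ has $u\prec' y$ for some $u\notin X$, at cost 2. Choose $u'\in\{v,w\}\setminus\{u\}$. In the base $y\prec u'\preccurlyeq u$, and these two comparisons cannot both survive. So 3 is the minimum.

If $R=H$, then $X$ releases a world outside $H$ and so is nonempty. The minimal world of either base then lies in $H$, as claimed after the theorem.

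It remains to find a critical tuple whenever the pair is not layered.

*Failure of (L2).* Some subset of $H$ releases $w\in Z_1$ but not $y\in Z_1$. Add worlds of $H$ to it one at a time until $y$ is released. Let $v$ be the last world added and $X$ the set just before its addition. Every subset of $H$ is feasible, and $w\notin R$, so the tuple is critical.

*Failure of (L3).* Choose $y\in Z_1$ and an inclusion-minimal $Y\subsetneq H$ that releases it. Then $Y\neq\varnothing$. If $Y\not\subseteq R$, choose $v\in Y\setminus R$ and $w\in H\setminus Y$. Otherwise choose $v\in Y$ and $w\in H\setminus R$. In either case $(Y\setminus\{v\},v,w,y)$ is critical.

*Failure of (L1), with (L2) holding.* Take a smallest feasible $Y$ that, for some $j\ge2$, releases a world $y\in Z_j$ without including $Z_{\le j-1}$. Let $Z_h$ be the highest layer that $Y$ meets. As $Z_{\le h}$ releases $y$, we have $j\le h+1$, so $h\ge1$. Fix a feasible enumeration of $Y$, let $v$ be its last member in $Z_h$, and put $X=Y\setminus\{v\}$. We claim that $j=h+1$, that $X$ is feasible, and that $X$ releases all of $Z_{\le h}$.

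- If $h\ge2$, the predecessors of $v$ form a smaller feasible set that releases $v$. By minimality they include $Z_{\le h-1}$. So $v$ comes last, and all three claims follow.
- If $h=1$, then $j=2$. The successors of $v$ lie in $H$, so $X$ is feasible. The predecessors of the earliest $Z_1$-world in the enumeration form a subset of $X\cap H$, which by (L2) releases all of $Z_1$.

Choose $w\in Z_{\le h}\setminus Y$. By minimality of $Y$, the set $X$ does not release $y$. Since $v\notin H$, the tuple $(X,v,w,y)$ is critical. ∎

### Proof of Theorem 4

The next lemma identifies the Duddy–Piggins graph with the Hasse diagram of TPOs under inclusion. The distance formula for that diagram is known (Ovchinnikov 2004).

**Lemma 6.** *The distance $d_G$ between two TPOs is the number of sets that are spheres of exactly one of them.*

**Proof.** TPOs correspond to chains of nonempty sets ending in $W$. We can pass from one chain to another by first deleting and then adding spheres, one at a time. It therefore suffices to show that two TPOs are adjacent iff they differ by one sphere.

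Adding one sphere splits a class into two consecutive parts. Suppose that a TPO between the coarser and the finer one ties a pair across the split. By transitivity it ties all such pairs. So it is one of the two, and they are adjacent.

Conversely, let $\preccurlyeq_1$ and $\preccurlyeq_2$ be adjacent. If one refines the other, every intermediate chain gives a TPO between them, so they differ by one sphere.

Suppose that neither refines the other. Breaking the ties of $\preccurlyeq_1$ by $\preccurlyeq_2$ gives a TPO between them, which must be $\preccurlyeq_1$. The same holds with the roles reversed, so the two TPOs have the same classes. Some two consecutive classes of $\preccurlyeq_1$ are then reversed in $\preccurlyeq_2$. Merging these in $\preccurlyeq_1$ gives a third TPO between the two, a contradiction. ∎

(a) Write $V=V_1$, $F=F_1$ and $E=D\cap H$. If $F=\varnothing$, only the base is admissible, and both (a) and (b) are immediate. So assume $F\ne\varnothing$. Let $\mathcal S$ be the set of spheres of the base and $\mathcal T$ that of an admissible TPO.

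The pair $(\Delta,H)$ is layered, so $E\in\mathcal T$ by the proof of Theorem 3. By (Ret$_H$), the members of $\mathcal T$ included in $E$ form exactly the family
$$\mathcal E=\{S\cap H:S\in\mathcal S,\ S\subseteq D\}\setminus\{\varnothing\}.$$
Let $\mathcal K$ consist of the spheres $S\subsetneq D$ of the base that meet $F$. These miss $V$, so they are incomparable with $E$ and do not belong to $\mathcal T$. Hence
$$\mathcal T\mathbin{\triangle}\mathcal S\ \supseteq\ (\mathcal E\setminus\mathcal S)\cup\mathcal K.\tag{3}$$
Equality holds just for $\mathcal T^*=\mathcal E\cup\{S\in\mathcal S:S\supseteq D\}$. This is the chain of the TPO in the statement, which is admissible. Lemma 6 gives the result.

(b) Consider the distinct sets $Y=S\cap F$ with $S\in\mathcal S$ and $\varnothing\ne Y\subsetneq D\cap F$. For each, (Ret2) requires a sphere $T_Y\in\mathcal T$ with $T_Y\cap F=Y$. This sphere strictly includes $E$. It therefore meets $V$ without including $D$, and lies in neither $\mathcal S$ nor $\mathcal E$.

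Each $Y$ thus adds one to the lower bound from (3). The new bound is attained just when $\mathcal T$ consists of $\mathcal T^*$ and one $T_Y$ for each $Y$. In that case $E\subseteq T_Y\subseteq D$, which forces $T_Y=E\cup Y$. This is the chain of the lexicographic revision by $E$, which satisfies all the constraints.

(c) Call a step $X\subsetneq Y$ *legal* if $X$ releases every world of $Y\setminus X$, and $(Y\setminus X)\cap R$ is either empty or equal to $\min(\preccurlyeq,R\setminus X)$. A TPO is admissible iff all steps of its chain, starting from $\varnothing$, are legal.

For $0\le a<b\le N$, let $\phi(a,b)$ be the least number of legal steps from $S_a$ to $S_b$, or $\infty$ if $S_b$ cannot be reached. For $X\subseteq S_b$ put
$$X^+=X\cup\{y\in S_b\setminus R: X\text{ releases }y\}\cup\big(\min(\preccurlyeq,R\setminus X)\cap S_b\big).$$
Since $S_b$ is a union of base classes, the step from $X$ to $X^+$ is legal unless $X^+=X$.

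Suppose that $X\subseteq X'\subseteq S_b$ and that the step from $X$ to $Y\subseteq S_b$ is legal. Then $Y\subseteq(X')^+$. Indeed, $X'$ releases whatever $X$ does, and a minimal world of $R\setminus X$ is either in $X'$ or minimal in $R\setminus X'$. By induction, iterating $X\mapsto X^+$ from $S_a$ stays ahead of every legal chain within $S_b$. This computes $\phi(a,b)$ in at most $|W|$ rounds.

Form a directed graph on $0,\dots,N$, giving each arc $(a,b)$ with $a<b$ the weight
$$(b-a-1)+(\phi(a,b)-1).$$
Cut the chain of an admissible TPO at the spheres it shares with the base. By Lemma 6, this gives a path from $0$ to $N$ whose weight is at most the distance of that TPO. Conversely, joining shortest legal chains along a path of finite weight gives an admissible TPO whose distance is at most that weight. A shortest path therefore yields a closest TPO, in polynomial time. ∎
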